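# A short proof of the convex hull theorem for scenario-based cuts in two-stage $l_1$-conic mixed integer programs with totally unimodular structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short, self-contained proof of the main convexification theorem of Bansal and Zhang (J Glob Optim 81:391–433, 2021) for two-stage stochastic and distributionally robust $p$-order conic mixed integer programs. The theorem concerns three totally unimodular second stage structures. It assumes that the first stage variables, their second stage coefficients, and the right-hand sides of the linear second stage constraints are integral. It states that conic mixed integer rounding cuts yield the convex hull of the second stage feasible region for $p=1$, and a convex relaxation of it for larger $p$. Our proof merges each polyhedral conic constraint with its cut into a sum of two absolute values with integer breakpoints. A single convex combination then treats all three structures, in both the original and the higher dimensional space. The only outside facts used are elementary properties of determinants and of the vertices of a polytope.

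**Keywords** Two-stage stochastic conic mixed integer program · Conic mixed integer rounding · Convex hull · Total unimodularity

## 1 Introduction

In this paper, we revisit the two-stage $p$-order conic mixed integer programs (CMIPs) of Bansal and Zhang [3]:

$$\min\Big\{c^\top x+\max_{P\in\mathfrak P}\mathbb E_P[\overline Q_\omega(x)] : x\in X\Big\}. \tag{1}$$

Here $X\subseteq\mathbb Z^{n_1}$, and $\mathfrak P$ is a set of distributions on a finite scenario set $\Omega$. The program is stochastic if $|\mathfrak P|=1$ and distributionally robust in general. The recourse value $\overline Q_\omega(x)$ is the minimum of a linear function over the set $\overline{\mathcal K}_\omega(x)$ of points $(y_\omega,d_{\omega,0})$ that satisfy

$$W_\omega y_\omega\ge r_\omega-T_\omega x, \tag{2}$$

$$\|E^j_\omega y^j_\omega+F^j_\omega x-h^j_\omega\|_p\le d^j_{\omega,0},\qquad j\in J, \tag{3}$$

$$y_\omega=(y^j_\omega)_{j\in J}\in\mathbb Z^{q|J|}. \tag{4}$$

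The set $J$ is finite, $p\ge1$, and each $E^j_\omega$ is an $m_2\times q$ matrix. As in Theorems 6 and 7 of [3], we assume throughout:

- **(A)** $T_\omega$, $r_\omega$ and $F^j_\omega$ are integral for all $\omega\in\Omega$ and $j\in J$.

The vectors $h^j_\omega$ are arbitrary real vectors. The two theorems concern the following structures:

- **(i)** $q=1$, each $E^j_\omega$ is the all-ones vector $\mathbf 1$, and $W_\omega$ is totally unimodular (TU), that is, all its minors are $0$ or $\pm1$ [3, Theorem 6];
- **(ii)** $W_\omega$ and all $E^j_\omega$ are network flow matrices [3, Theorem 7(i)];
- **(iii)** all $E^j_\omega$ are TU, and $W_\omega$ is an identity or zero matrix [3, Theorem 7(ii)].

Following [3], the rows of a network flow matrix are arcs and its columns are nodes. Thus each row has at most one $+1$, at most one $-1$, and zeros elsewhere.

For these structures, the main result of [3] says that conic mixed integer rounding (MIR) cuts give the convex hull of the second stage feasible region when $p=1$. For $p\ge2$ they give an "approximation", meaning a convex set that contains the hull. Both statements are made in the original variables and in a higher dimensional reformulation. The feasible regions do not depend on $\mathfrak P$, so the stochastic and distributionally robust cases are the same statement.

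### 1.1 Contribution of this paper

We prove this result in full. The starting point is that a polyhedral conic constraint and its cut are the two terms on the right of

$$|a|+|b|=\max\{|a-b|,\,|a+b|\}$$

for suitable affine functions $a$ and $b$. This one observation shows that the cuts are valid, describes the strengthened sets in both spaces, and places all breakpoints at integers. For $p=1$, we then write any point satisfying the cuts as a convex combination of feasible points, by rounding $y_\omega$ and keeping the slack of every conic constraint fixed. We invoke no result of [3] and no earlier validity or convex hull theorem.

### 1.2 Organization of this paper

Section 2 discusses earlier proofs and the origin of the ideas we use. Section 3 proves the identity, and Sect. 4 defines the reformulation and the cuts. Section 5 proves the theorem and derives its consequence for the extensive formulation. Section 6 concludes.

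## 2 Literature review

### 2.1 Conic MIR cuts and tight second stage formulations

Atamtürk and Narayanan [1] introduced the conic MIR inequality and the reformulation of Sect. 4. They obtained the convex hull for one constraint and one integer variable. Modaresi et al. [10] showed that conic MIR cuts are split cuts for the polyhedral part of the reformulation. For linear sets, Miller and Wolsey [9] gave tight formulations of several simple mixed integer sets and of piecewise linear convex integer programs. Bansal et al. [2] carried these over to two-stage problems.

The proof in [3] takes validity of the cuts from [1]. It then examines the bounded faces of a projected polyhedron, distinguishes three cases for each row, partitions the rows accordingly, and proves that the extreme points of each face are integral. This is done once for (i) and again for (ii) and (iii). A separate result [3, Theorem 4] restores the norm constraints, and a projection returns to the original variables. Of these steps, our proof retains only the determinant argument for integrality.

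### 2.2 Convex functions over totally unimodular systems

That determinant argument is the classical one for the theorem of Hoffman and Kruskal [6], and we write it out. Meyer [8] showed that a separable convex integer program with TU constraints can be solved by one linear program; see also Hochbaum and Shanthikumar [5]. The principle of interpolating between consecutive integers belongs to this line of work. To deduce the present theorem from it, one would still have to match the interpolants with both families of cuts and pass from optimal values to convex hulls of unbounded sets.

Yu and Küçükyavuz [12] convexify joint epigraphs of $L^\natural$-convex functions. This class contains convex functions of a difference of two variables, as in (ii), but not convex functions of arbitrary rows of a TU matrix.

Two further ideas should be credited. Confining linear forms between their floors and ceilings is a standard rounding device, familiar from Baranyai [4]. Replacing integer recourse by continuous recourse with a modified distribution of the right-hand side appears in Klein Haneveld et al. [7], and formula (5) below is in that spirit. What we add is the use of this formula as a closed form for the conic MIR cuts, and the short proof that results.

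## 3 The conic MIR inequality as a sum of two absolute values

Let $0\le\mu<1$. The conic MIR inequality [1] for the constraint $|t-\mu|\le d$ with $t\in\mathbb Z$ is $(1-2\mu)t+\mu\le d$. Define

$$\varphi_\mu(t):=(1-\mu)\,|t|+\mu\,|1-t|,\qquad t\in\mathbb R. \tag{5}$$

This function is nonnegative. Its only possible breakpoints are $0$ and $1$, so it is affine on $[n,n+1]$ for every integer $n$.

**Proposition 1** *For all $t\in\mathbb R$,*

$$\varphi_\mu(t)=\max\{|t-\mu|,\ |(1-2\mu)t+\mu|\}=\max\{|t-\mu|,\ (1-2\mu)t+\mu\}. \tag{6}$$

*If $t\in\mathbb Z$, then $\varphi_\mu(t)=|t-\mu|$.*

*Proof* Put $a=(1-\mu)t$ and $b=\mu(1-t)$. Then

$$\varphi_\mu(t)=|a|+|b|,\qquad a-b=t-\mu,\qquad a+b=(1-2\mu)t+\mu .$$

The first equality in (6) is therefore $|a|+|b|=\max\{|a-b|,|a+b|\}$. The second holds because $-(a+b)>|a-b|$ would force $a<0$ and $b<0$, hence both $t<0$ and $t>1$. If $t\in\mathbb Z$, then $ab\le0$, so $|a|+|b|=|a-b|$. □

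## 4 Reformulation of the second stage and the scenario-based cuts

This section defines the sets that appear in the theorem. Fix $x\in X$ and $\omega\in\Omega$, and drop them from the names of the sets and the data. Let $e^j_i$ and $f^j_i$ be the $i$th rows of $E^j$ and $F^j$, and put

$$\mu^j_i:=h^j_i-\lfloor h^j_i\rfloor,\qquad t^j_i(y):=e^j_iy^j+f^j_ix-\lfloor h^j_i\rfloor .$$

The $i$th entry of the vector in (3) and its conic MIR counterpart are

$$s^j_i(y):=t^j_i(y)-\mu^j_i,\qquad \ell^j_i(y):=(1-2\mu^j_i)\,t^j_i(y)+\mu^j_i .$$

The reformulation adds variables $d^j=(d^j_1,\dots,d^j_{m_2})$ for $j\in J$. Its feasible region $\mathcal K$ consists of the points $(y,d,d_0)$ that satisfy (2), (4) and

$$|s^j_i(y)|\le d^j_i,\qquad \|d^j\|_p\le d^j_0,\qquad i=1,\dots,m_2,\ j\in J. \tag{7}$$

Nonnegativity of $d$ and $d_0$ is implied by (3) and (7). The two strengthened relaxations of [3], in which $y$ is continuous, are the following.

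- In the higher dimensional space, $\mathcal R$ is defined by (2), (7) and the $m_2|J|$ linear cuts $\ell^j_i(y)\le d^j_i$.
- In the original space, $\overline{\mathcal R}$ is defined by (2) and, for each $j\in J$, the $2^{m_2}$ inequalities $\|v\|_p\le d^j_0$ in which each entry $v_i$ is chosen to be $s^j_i(y)$ or $\ell^j_i(y)$. One of these is (3).

Both sets are convex.

## 5 Structured two-stage stochastic and distributionally robust CMIPs

### 5.1 Tight second stage formulations

We treat the three structures together through the matrix

$$M:=\begin{bmatrix}W\\ \operatorname{diag}(E^1,\dots,E^{|J|})\\ I\end{bmatrix},$$

where $I$ is the identity matrix of order $q|J|$. The next proposition collects standard facts (see [11, Chap. 19]), and we include the proof for completeness.

**Proposition 2** *For each of the structures (i)–(iii), $M$ is TU.*

*Proof* Appending a unit or zero row preserves total unimodularity, by expansion along that row. A block diagonal matrix with TU blocks is TU, since each nonzero minor is a product of minors of the blocks. This settles (i) and (iii).

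In (ii), each row of $M$ has at most one $+1$ and at most one $-1$. If a square submatrix has a row with at most one nonzero entry, expand along it and use induction. Otherwise each of its rows sums to zero, and it is singular. □

We can now prove Theorems 6 and 7 of [3].

**Theorem 1** *Assume (A), and let $x\in X$ and $\omega\in\Omega$. For every $p\ge1$,*

$$\operatorname{conv}(\mathcal K)\subseteq\mathcal R\qquad\text{and}\qquad\operatorname{conv}(\overline{\mathcal K})\subseteq\overline{\mathcal R}.$$

*If $p=1$ and $M$ is TU, in particular for the structures (i)–(iii), then both inclusions are equalities.*

*Proof* Let $\Phi^j(y)\in\mathbb R^{m_2}_+$ be the vector with entries $\varphi_{\mu^j_i}(t^j_i(y))$. By (6), and because $\|v\|_p$ is nondecreasing in each $|v_i|$,

$$\mathcal R=\{(y,d,d_0):\ (2),\ \ \Phi^j(y)\le d^j,\ \ \|d^j\|_p\le d^j_0,\ \ j\in J\}, \tag{8}$$

$$\overline{\mathcal R}=\{(y,d_0):\ (2),\ \ \|\Phi^j(y)\|_p\le d^j_0,\ \ j\in J\}. \tag{9}$$

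For integral $y$, each $t^j_i(y)$ is an integer provided that $E^j$ is integral. This is so for (i)–(iii) and whenever $M$ is TU, and **we require it for the inclusions as well**: without it the cuts need not be valid. Proposition 1 then shows that the entries of $\Phi^j(y)$ are $|s^j_i(y)|$. Hence $\mathcal K$ and $\overline{\mathcal K}$ are exactly the points of the convex sets $\mathcal R$ and $\overline{\mathcal R}$ with integral $y$. This proves the inclusions.

Now let $p=1$ and let $M$ be TU. The norms in (8) and (9) are then the sums $\mathbf 1^\top d^j$ and $\mathbf 1^\top\Phi^j(y)$. Given any $y$ satisfying (2), consider

$$C:=\{z:\ \lfloor My\rfloor\le Mz\le\lceil My\rceil\},$$

with rounding taken entrywise. This set contains $y$, and it is bounded because $M$ contains $I$. So $y=\sum_k\lambda_kz_k$ is a convex combination of vertices $z_k$ of $C$.

Each vertex solves a nonsingular square system formed from rows of $M$, with an integral right-hand side. The determinant is $\pm1$, so $z_k$ is integral by Cramer's rule. It also satisfies (2), because $r-Tx$ is integral and therefore

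$$Wz_k\ge\lfloor Wy\rfloor\ge r-Tx .$$

Each $t^j_i(z)$ is an entry of $Mz$ plus an integer constant, so on $C$ it stays between two consecutive integers. Hence $\Phi^j$ is affine on $C$, and the vectors

$$\Delta^j_k:=\Phi^j(z_k)-\Phi^j(y)$$

satisfy $\sum_k\lambda_k\Delta^j_k=0$. Any point $(y,d,d_0)\in\mathcal R$ can thus be written as

$$(y,d,d_0)=\sum_k\lambda_k\Big(z_k,\ \big(d^j+\Delta^j_k\big)_{j\in J},\ \big(d^j_0+\mathbf 1^\top\Delta^j_k\big)_{j\in J}\Big). \tag{10}$$

Every point on the right has the same slacks $d^j-\Phi^j(y)$ and $d^j_0-\mathbf 1^\top d^j$ as the point on the left. It therefore lies in $\mathcal R$, and, as $z_k$ is integral, in $\mathcal K$.

For a point $(y,d_0)\in\overline{\mathcal R}$, use (10) without the middle component. The slacks $d^j_0-\mathbf 1^\top\Phi^j(y)$ are again unchanged, so the points on the right lie in $\overline{\mathcal K}$. □

**Remark 1** As flagged in the proof, the first assertion of Theorem 1 must be read with the additional hypothesis that the matrices $E^j$ are integral. This restricts neither the second assertion nor Theorems 6 and 7 of [3], where all entries of $E^j$ are $0$ or $\pm1$.

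**Remark 2** For $p=1$, formula (9) replaces the $2^{m_2}$ conic inequalities for each $j$ by one $l_1$-norm constraint with $2m_2$ terms:

$$\sum_{i=1}^{m_2}\Big((1-\mu^j_i)\,|t^j_i(y)|+\mu^j_i\,|1-t^j_i(y)|\Big)\le d^j_0 .$$

**Remark 3** For every $p>1$ the inclusions can be strict, even for structure (i). Take $|J|=q=1$, $E=(1,1)^\top$ and $h=(0,1)^\top$, and let $W$, $T$, $r$ and $F$ be zero. The cuts are redundant because $h$ is integral. All feasible points have $d_0\ge1$, whereas both relaxations contain a point with $y=\tfrac12$ and $d_0=2^{1/p-1}<1$.

### 5.2 Scenario-based cuts for the extensive formulation

We now restore $x$ and $\omega$ to the notation. Let $\overline{\mathcal P}$ be the set of points $(x,(y_\omega,d_{\omega,0})_{\omega\in\Omega})$ with $x\in X$ and $(y_\omega,d_{\omega,0})\in\overline{\mathcal K}_\omega(x)$ for all $\omega$. For $\Gamma\subseteq\Omega$, define $\overline{\mathcal P}_\Gamma$ in the same way, with $\overline{\mathcal R}_\omega(x)$ in place of $\overline{\mathcal K}_\omega(x)$ for $\omega\in\Gamma$. The numbers $\mu^j_{\omega,i}$ do not depend on $x$, so the cuts are conic inequalities in $(x,y_\omega,d_{\omega,0})$.

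The partial convex hull statements of [3, Corollaries 3 and 4] follow directly.

**Corollary 1** *Assume (A), let $p=1$, and let $M_\omega$ be TU for all $\omega\in\Gamma$. Then*

$$\overline{\mathcal P}\subseteq\overline{\mathcal P}_\Gamma\subseteq\operatorname{conv}(\overline{\mathcal P})=\operatorname{conv}(\overline{\mathcal P}_\Gamma).$$

*Proof* Fix $x\in X$. By Theorem 1, the section of $\overline{\mathcal P}_\Gamma$ at $x$ contains $\prod_\omega\overline{\mathcal K}_\omega(x)$ and is contained in

$$\prod_\omega\operatorname{conv}\big(\overline{\mathcal K}_\omega(x)\big)=\operatorname{conv}\Big(\prod_\omega\overline{\mathcal K}_\omega(x)\Big).$$

This gives the two inclusions, and taking convex hulls gives the equality. □

## 6 Conclusion

We proved Theorems 6 and 7 of Bansal and Zhang [3], for all three structures and in both spaces, from the identity (6) and the convex combination (10). Total unimodularity enters only through one application of Cramer's rule. Some such step is unavoidable: projecting the theorem for structure (i) onto $y$ gives the Hoffman–Kruskal theorem that a TU system with integral right-hand side defines an integral polyhedron.
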